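\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\ZZ}{\mathsf{ZZ}}
\newcommand{\ZV}{\overline{\mathsf{ZZ}}}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\err}{\mathsf{e}}
\newcommand{\ov}{\mathsf{o}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}
\title{Second-Moment Ziv-Zakai Bounds with Arbitrary Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
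\maketitle

\begin{abstract}
This paper strengthens the Ziv-Zakai bound (ZZB) on the minimum mean squared error (MMSE), in the form for arbitrary inputs due to Jeong, Dytso and Cardone. First, the valley-filling function is replaced by a second-moment functional of error probabilities. The new bound holds for all inputs and channels, and it is never smaller than the $\M$-ary ZZB or its single-point variant. With only three hypotheses, it can exceed by an arbitrarily large factor both the ZZB for every $\M$ and every bound based on binary tests. Second moments are then used to obtain a closed form for scalar inputs, and an explicit sequence of bounds that converges to the MMSE for every square-integrable input and every dominated channel. Finally, two questions about the ZZB itself are answered. Increasing $\M$ gains at most the sharp factor $\pi^2/6$, and the scalar valley-filled ZZB is tight exactly when the posterior is symmetric and unimodal.
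\end{abstract}

\section{Introduction}

The minimum mean squared error (MMSE) is the benchmark against which Bayesian estimators are judged. Since it can seldom be computed, lower bounds are commonly used in its place.

These bounds fall into a few families. One rests on the covariance inequality~\cite{WW} and contains the Bayesian Cram\'er-Rao bound. Another uses information measures such as $f$-divergences~\cite{CGZ}. The family studied here reduces estimation to hypothesis testing and goes back to Ziv and Zakai~\cite{ZZ}. The Ziv-Zakai bound (ZZB) was refined in~\cite{CZZ}, equipped with the valley-filling function in~\cite{BT}, and extended to vectors and $\M$-ary tests by Bell et al.~\cite{Bell,BSEV}.

Our reference point is the theorem of Jeong, Dytso and Cardone~\cite[Thm.~1]{JDC}, which establishes the $\M$-ary valley-filled ZZB for an arbitrary input distribution. Their journal paper adds an $\M$-ary single-point bound, which is sometimes larger~\cite[Thm.~2]{JDC2}. Routtenberg and Tabrikian allow infinitely many hypotheses~\cite{RT}, and Tsang replaces the translations in the binary ZZB by general maps~\cite{Tsang}. Recent work carries the method to list estimation~\cite{Merhav} and studies the outage probability that underlies it~\cite{GBD}.

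Three questions are raised in~\cite{JDC}. The first is how to modify the ZZB so that it becomes tighter, notably for discrete inputs. The second is how much is gained by increasing $\M$. The third is when the valley-filled bound equals the MMSE. We address all three, the last one for scalar inputs.

\subsection{Contributions and Paper Organization}

Each test in the ZZB certifies an event on which the estimation error is large. Valley-filling keeps only the most likely of these events. We construct all of them on one probability space and bound their intersections by error probabilities that do not involve the estimator. This allows many tests to contribute at once.

Section~\ref{sec:bounds} contains the resulting improvement of~\cite[Thm.~1]{JDC} and~\cite[Thm.~2]{JDC2} (Theorem~\ref{thm:main}). It also gives a scalar three-hypothesis formula that dominates the ZZB without valley-filling for all $\M$ (Theorem~\ref{thm:closed}), and bounds that converge to the MMSE (Theorem~\ref{thm:limit}).

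Section~\ref{sec:tight} measures the improvement. The $\M$-ary ZZB stays within a factor $\pi^2/6$ of the binary one, whereas the gain of Theorem~\ref{thm:main} is unbounded. The new bound locates the threshold of quantized pulse position modulation, which the ZZB misses by $1.76$~dB. It is also asymptotically within a factor of four of the MMSE for every finite input in weak Gaussian noise. The same section characterizes equality in the scalar valley-filled ZZB.

Several of our tools are classical. Second-moment bounds on a union are due to Chung and Erd\H{o}s~\cite{CE}; see also de Caen~\cite{dC} and, for their use in coding,~\cite{CM}. Our auxiliary uniform variable is that of slice sampling~\cite{Neal}. Theorem~\ref{thm:closed} uses the covariance inequality of~\cite{WW}, and Theorem~\ref{thm:limit} uses the moment bounds familiar from Gauss quadrature~\cite{GM}.

\subsection{Notation}

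The input $X$ takes values in $\RR^d$ and the observation $Y$ in a measurable space $\Yc$. We let $\mmse(X|Y)=\inf_g\EE\|X-g(Y)\|^2$. We write $(u)_i$ for the $i$th entry of $u$, $a_+=\max\{a,0\}$, and $Q$ for the Gaussian tail function. The symbol $|\cdot|$ denotes the cardinality of a set of hypotheses and the Lebesgue measure of other sets, and $\|\pi\|$ is the mass of a measure $\pi$. An empty maximum and the ratio $0/0$ are zero. The valley-filling function is $\Vc_t\{f(t)\}=\sup_{s\ge t}f(s)$.

\section{Second-Moment ZZB with Arbitrary Inputs, Closed Form, and Asymptotics}\label{sec:bounds}

We begin with the testing problems from which the bounds are built.

\begin{definition}
For $u\in\RR^d$, let $P_u$ be the distribution of $(X-u,Y)$. For a finite set $\Uc\subset\RR^d$, let $p_u$, $u\in\Uc$, be the densities of $P_u$ with respect to a common measure, and put
\[
\err(\Uc)=\int\Big(\sum_{u\in\Uc}p_u-\max_{u\in\Uc}p_u\Big),\qquad
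\ov(\Uc)=\int\min_{u\in\Uc}p_u .
\]
We omit braces when the elements of $\Uc$ are listed.
\end{definition}

Both quantities are invariant under translations of $\Uc$. The first is the integrated error probability of~\cite{JDC} (see Appendix~D there). Namely, let $\mu_\Uc=\sum_uP_{X-u}$, and test the hypotheses $Y\sim P_{Y|X=x+u}$, $u\in\Uc$, with priors $\frac{\mathrm dP_{X-u}}{\mathrm d\mu_\Uc}(x)$. The minimum error probability, integrated against $\mu_\Uc(\mathrm dx)$, equals $\err(\Uc)$. The overlap $\ov$ is determined by these error probabilities, since inclusion-exclusion between minima and maxima gives
\begin{equation}\label{eq:IE}
\ov(\Uc)=\sum_{\Sc\subseteq\Uc}(-1)^{|\Sc|}\err(\Sc),\qquad |\Uc|\ge2 .
\end{equation}

Let $\mathsf H(t,i,\M)$ be the supremum of $\err(u_0,\dots,u_{\M-1})/(\M-1)$ subject to $(u_k)_i=kt$ for all $k$. The lower bounds on the MMSE in~\cite[Thm.~1]{JDC} and~\cite[Thm.~2]{JDC2} are, respectively,
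\[
\ZV(\M)=\sum_{i=1}^d\int_0^\infty\frac t2\,\Vc_t\{\mathsf H(t,i,\M)\}\dd t,\qquad
\ZZ_{\rm sp}(\M)=\sum_{i=1}^d\sup_{t>0}\frac{t^2}{2}\,\mathsf H(t,i,\M).
\]
We write $\ZZ(\M)$ for the first expression without $\Vc_t$. Restricting the integral to $(0,t)$ shows that $\ZZ_{\rm sp}(\M)\le2\,\ZV(\M)$.

\subsection{General Bound}

\begin{definition}
A \emph{$(t,i,\M)$-chain} is a set $\Uc=\{u_0,\dots,u_{m-1}\}\subset\RR^d$ with $2\le m\le\M$ and $(u_{k+1}-u_k)_i\ge t$ for all $k$. For such a set, let
\[
\mathsf h(\Uc)=\frac{\err(\Uc)}{m-1},\qquad
\Uc_k^-=\{u_j-u_k:j<k\},\qquad \Uc_k^+=\{u_j-u_k:j>k\}.
\]
Put $r(\Jc)=\err(\Jc\cup\{0\})-\err(\Jc)$. For two chains $\Uc,\tilde\Uc$ of sizes $m,\tilde m$, let
\begin{align*}
\gamma(\Uc,\tilde\Uc)&=\sum_{\sigma\in\{-,+\}}\sum_{k=0}^{m-1}\sum_{l=0}^{\tilde m-1}
\frac{r(\Uc_k^\sigma)+r(\tilde\Uc_l^\sigma)-r(\Uc_k^\sigma\cup\tilde\Uc_l^\sigma)}{(m-1)(\tilde m-1)},\\
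\kappa(\Uc,\tilde\Uc)&=\min\{\mathsf h(\Uc),\,\mathsf h(\tilde\Uc),\,\gamma(\Uc,\tilde\Uc)\}.
\end{align*}
\end{definition}

These quantities involve tests with at most $2\M-1$ hypotheses. For $\M=2$ they reduce to
\begin{equation}\label{eq:binary}
\mathsf h(\{0,u\})=\ov(0,u),\qquad \gamma(\{0,u\},\{0,v\})=\ov(0,u,v)+\ov(0,-u,-v).
\end{equation}
Our main result places no condition on the joint distribution of $(X,Y)$.

\begin{theorem}\label{thm:main}
For $\M\ge2$, $t>0$ and $1\le i\le d$, let
\begin{equation}\label{eq:C}
\mathsf C(t,i,\M)=\sup\frac{\big(\sum_ac_a\mathsf h(\Uc_a)\big)^2}{\sum_{a,b}c_ac_b\,\kappa(\Uc_a,\Uc_b)},
\end{equation}
where the supremum is over finite families of $(t,i,\M)$-chains $\Uc_a$ and weights $c_a\ge0$. Every estimator $g$ satisfies
\begin{equation}\label{eq:tail}
\Pr\big(|X_i-g_i(Y)|\ge t/2\big)\ \ge\ \mathsf C(t,i,\M)\ \ge\ \Vc_t\{\mathsf H(t,i,\M)\}.
\end{equation}
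Moreover,
\begin{equation}\label{eq:main}
\mmse(X|Y)\ \ge\ \ZZ^\star(\M)\ \ge\ \max\{\ZV(\M),\ZZ_{\rm sp}(\M)\},
\end{equation}
where
\[
\ZZ^\star(\M)=\sum_{i=1}^d\max\Big\{\int_0^\infty\frac t2\,\mathsf C(t,i,\M)\dd t,\ \sup_{t>0}\frac{t^2}2\,\mathsf C(t,i,\M)\Big\}.
\]
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

\begin{remark}
The supremum in~\eqref{eq:C} need not be computed, because every family gives a valid bound. Families made of one equally spaced chain recover the bounds of~\cite{JDC,JDC2}. All the gains in Section~\ref{sec:tight} are obtained with $\M=2$ and equal weights.
\end{remark}

\subsection{Closed Form with Three Hypotheses}

For a scalar input, a second-moment bound is available with no optimization. Define
\[
\mathsf Z=\ZZ(2)=\frac12\int_0^\infty t\,\ov(0,t)\dd t,\qquad
\mathsf T=\frac12\int_0^\infty\!\!\int_0^t\ov(0,s,t)\dd s\dd t .
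\]
Since $\ov(0,s,t)\le\ov(0,t)$, we have $\mathsf T\le\mathsf Z$.

\begin{theorem}\label{thm:closed}
Let $d=1$, let $\Yc$ be Polish, and suppose that $\mathsf Z>0$ and $\mmse(X|Y)<\infty$. Then $\mathsf T>0$ and
\[
\mmse(X|Y)\ \ge\ \frac{\mathsf Z^2}{\mathsf T}\ \ge\ \sup_{\M\ge2}\ZZ(\M)+\frac{(\mathsf Z-\mathsf T)^2}{\mathsf T}.
\]
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:closed}.
\end{IEEEproof}

\begin{remark}
If the posterior has a density $f(\cdot|Y)$, then
\[
\mathsf Z-\mathsf T=\frac12\,\EE\iiint_{x<x'<x''}\big(\min\{f(x|Y),f(x''|Y)\}-f(x'|Y)\big)_+\dd x\dd x'\dd x''.
\]
The improvement is therefore strict whenever the posterior has a valley with positive probability.
\end{remark}

\subsection{Many-Hypotheses Asymptotics}

The ZZB need not approach the MMSE as $\M\to\infty$ (see Section~\ref{sec:M}). Second moments close the gap, provided that the locations and the priors of the hypotheses are randomized.

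Call the channel \emph{dominated} if it has a jointly measurable density $f(y|x)$ with respect to a $\sigma$-finite measure $\nu$. We may take $\nu$ to be a probability measure. For weighted points $z_j=(x_j,w_j)$, let
\begin{equation}\label{eq:omega}
\omega(z_0,\dots,z_k)=\int\min_jw_jf(y|x_j)\,\nu(\mathrm dy).
\end{equation}
As in~\eqref{eq:IE}, for $k\ge1$ this equals $\sum_{\Sc}(-1)^{|\Sc|}\big(\sum_{j\in\Sc}w_j\big)P_e(\Sc)$. Here $\Sc$ runs over the nonempty subsets of $\{0,\dots,k\}$, and $P_e(\Sc)$ is the minimum error probability for the hypotheses $x_j$, $j\in\Sc$, with priors proportional to $w_j$.

\begin{theorem}\label{thm:limit}
Let $\EE\|X\|^2<\infty$ and let the channel be dominated. For $n\ge2$, define
\begin{gather*}
\lambda_n(\mathrm dx,\mathrm dw)=P_X(\mathrm dx)\,\frac{2\,\ind\{1\le w\le\sqrt n\}}{w^2\ln n}\dd w,\qquad
m_k=\frac12\int\|x_0-x_1\|^2\,\omega(z_0,\dots,z_k)\dd\lambda_n^{\otimes(k+1)},\\
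\mathsf B_n=\sup_{c\in\RR^n}\Big\{2\sum_{k=1}^nc_km_k-\sum_{j,k=1}^nc_jc_km_{j+k}\Big\}.
\end{gather*}
Then $\mathsf B_n$, which uses tests with at most $2n+1$ hypotheses, satisfies
\[
\mathsf B_n\le\mmse(X|Y)\quad\text{for all }n,\qquad\lim_{n\to\infty}\mathsf B_n=\mmse(X|Y).
\]
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:limit}.
\end{IEEEproof}

\begin{remark}
For a discrete input, every channel is dominated on the support. In general, domination cannot simply be dropped. Let $X,X'$ be independent and uniform on $[0,1]$, and let $Y$ be the unordered pair $\{X,X'\}$. Every test among finitely many distinct inputs is then error-free, as for a noiseless channel, although the MMSE is $1/24$. We make no claim that $\mathsf B_n$ is easy to compute for large $n$.
\end{remark}

\section{Tightness Analysis}\label{sec:tight}

We now compare the old and new bounds, first in terms of the number of hypotheses and then for continuous and discrete inputs.

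\subsection{Number of Hypotheses}\label{sec:M}

The following \emph{slotted model} supplies our examples. Let $N$ be a multiple of four, let $X$ be uniform on $(0,1]$, and let $Y$ depend on $X$ only through $J=\lceil NX\rceil$. Suppose that the minimum of any two of the distributions $P_{Y|J=j}$ has mass $q_2$, and that the minimum of any three has mass $q_3$. Then $\ov(0,t)=q_2(1-t)_++(1-q_2)(1-Nt)_+$ is nonincreasing, so
\begin{equation}\label{eq:slotold}
\ZV(2)=\frac{q_2}{12}+\frac{1-q_2}{12N^2}.
\end{equation}
In~\eqref{eq:C}, take $t=1/4$ and equal weights on the $n=N/4$ chains $\{0,k/N\}$ with $N/4<k\le N/2$. Each has $q_2/2\le\mathsf h\le q_2$, and distinct ones have $\kappa\le2q_3$ by~\eqref{eq:binary}. Hence
\begin{equation}\label{eq:slotnew}
\ZZ^\star(2)\ge\frac1{32}\cdot\frac{(nq_2/2)^2}{nq_2+2n^2q_3}\ge\frac{Nq_2^2}{512\,(q_2+Nq_3)}.
\end{equation}
One instance is the \emph{pair channel}, whose output is the unordered pair $\{J,J'\}$ with $J'$ uniform on the other $N-1$ slots. It has $q_2=1/(N-1)$ and $q_3=0$.

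\begin{proposition}\label{prop:M}
For all inputs and channels,
\[
\ZV(\M)\le\zeta_\M\,\ZV(2),\qquad\zeta_\M=\sum_{k=1}^{\M-1}\frac{\M-k}{(\M-1)k^2}<\frac{\pi^2}6 .
\]
The constant $\zeta_\M$ is the best possible, and it tends to $\pi^2/6$.
\end{proposition}
\begin{IEEEproof}
Nonnegative numbers satisfy the standard inequality $\sum_ka_k-\max_ka_k\le\sum_{j<k}\min\{a_j,a_k\}$, since the pairs containing a fixed maximizing index already give the left side. Thus $\err(\Uc)\le\sum_{j<k}\err(u_j,u_k)$, and translation invariance yields
\begin{equation}\label{eq:union}
\mathsf H(t,i,\M)\le\sum_{k=1}^{\M-1}\frac{\M-k}{\M-1}\,\mathsf H(kt,i,2).
\end{equation}
Apply $\Vc_t$, multiply by $t/2$ and integrate. Rescaling $t$ in the $k$th term produces the factor $k^{-2}$, which proves the bound.

For the pair channel and $t\ge1/N$, at most two of the densities $p_{kt}$ are nonzero at any point. So~\eqref{eq:union} is an equality, with $\mathsf H(kt,1,2)=q_2(1-kt)_+$. As $N\to\infty$, this gives $\ZV(\M)\ge(\zeta_\M-o(1))q_2/12$, while $\ZV(2)=(1+o(1))q_2/12$ by~\eqref{eq:slotold}. The limit of $\zeta_\M$ follows by dominated convergence.
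\end{IEEEproof}

Up to constants, the bounds of~\cite{JDC,JDC2} are therefore binary bounds. No use of binary tests can reproduce Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:binary}
Let $\mathsf L$ be a lower bound on the MMSE that is valid for all channels. Suppose that it depends on the channel only through the minimum error probabilities of tests between two input points, with arbitrary priors. For the pair channel,
\[
\mathsf L\le\frac{N+2}{12N^2},\qquad \sup_\M\ZV(\M)\le\frac{\pi^2}{6}\cdot\frac{N+2}{12N^2},\qquad\ZZ^\star(2)\ge\frac1{512}.
\]
\end{proposition}
\begin{IEEEproof}
Consider the channel that outputs $J$, except for an erasure with probability $q_2=1/(N-1)$. For both channels, a test with priors $(p,1-p)$ has error probability $\min\{p,1-p\}$ within a slot and $q_2\min\{p,1-p\}$ across slots. Hence $\mathsf L$ is at most the MMSE of the erasure channel, which is $q_2/12+(1-q_2)/(12N^2)=(N+2)/(12N^2)$. The other claims follow from Proposition~\ref{prop:M}, \eqref{eq:slotold} and~\eqref{eq:slotnew}.
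\end{IEEEproof}

\begin{remark}
Proposition~\ref{prop:binary} covers the bound of~\cite{Tsang} for every choice of maps. We do not claim that $\ZZ^\star$ dominates that bound in every problem. Under the conditions of Theorem~\ref{thm:limit}, however, $\mathsf B_n$ eventually exceeds any given bound that is not already tight.
\end{remark}

\subsection{Continuous Distribution}

A main use of the ZZB is to predict the threshold below which large errors dominate. The new bound can change this prediction.

\noindent{\bf Example.} Quantized pulse position modulation is the slotted model in which $Y$ is $\sqrt s$ times the $J$th basis vector of $\RR^N$, plus standard Gaussian noise. Let $s=\alpha\ln N$ with $\alpha>0$, and let $N\to\infty$. The threshold is the value of $\alpha$ at which the error falls to the order $N^{-2}$ of the quantization error.

Here $q_2=2Q(\sqrt{s/2})=N^{-\alpha/4+o(1)}$. For three Gaussian densities $f_j$ with means $x_j$ and covariance $\eta I$,
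\begin{equation}\label{eq:gauss}
\int\min_jf_j\le\int(f_1f_2f_3)^{1/3}=\exp\Big(-\frac1{18\eta}\sum_{j<k}\|x_j-x_k\|^2\Big),
\end{equation}
so $q_3\le N^{-\alpha/3}$. For $\alpha<12$, \eqref{eq:slotnew} gives $N^2\ZZ^\star(2)\ge N^{2-\alpha/6+o(1)}\to\infty$. For $\alpha>12$, the upper bound in Proposition~\ref{prop:disc} below, applied to $J$, gives
\[
12N^2\,\mmse(X|Y)=1+12\,\mmse(J|Y)\le1+N^3q_2\to1 .
\]
Thus $\ZZ^\star(2)$ identifies the true threshold $\alpha=12$. In contrast, by~\eqref{eq:slotold} and Proposition~\ref{prop:M}, $N^2\sup_\M\ZV(\M)$ diverges for $\alpha<8$ and stays bounded for $\alpha>8$. The ZZB is too optimistic by $10\log_{10}(12/8)\approx1.76$~dB, however $\M$ is chosen.

We next turn to equality in the ZZB itself. Call a distribution on $\RR$ \emph{symmetric unimodal} if, apart from a possible atom at its mean, it has a density that is a nonincreasing function of the distance from the mean. For continuous inputs, the sufficiency of this condition is due to Bell~\cite{Bell}, and its necessity without valley-filling is~\cite[Cor.~1]{JDC}. The next result shows that valley-filling creates no further cases of equality, whether or not the input is continuous.

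\begin{proposition}\label{prop:eq}
Let $d=1$, let $\Yc$ be Polish, and let $\mmse(X|Y)<\infty$. For each $\M\ge2$, we have $\ZV(\M)=\mmse(X|Y)$ if and only if $P_{X|Y=y}$ is symmetric unimodal for $P_Y$-almost every $y$. In that case $\ZZ(2)$ is already tight.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:eq}.
\end{IEEEproof}

\subsection{Discrete Distribution}

A discrete symmetric unimodal distribution is a point mass. By Proposition~\ref{prop:eq}, the ZZB is therefore never tight for a discrete scalar input with positive and finite MMSE. Taking $Y$ constant removes the support condition from the high-noise result~\cite[Thm.~4]{JDC} for all nonconstant inputs of finite variance, as its authors anticipated.

The new bound comes with a guarantee in the other direction. Let $X$ have finite support and probability mass function $p_X$, and use~\eqref{eq:omega} with the weights $w_j=p_X(x_j)$. Summing over unordered pairs and triples of distinct support points, put
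\[
S_2=\sum\|x-x'\|^2\,\omega(x,x'),\qquad
S_3=\sum\big(\|x-x'\|^2+\|x-x''\|^2+\|x'-x''\|^2\big)\,\omega(x,x',x'').
\]

\begin{proposition}\label{prop:disc}
For every channel,
\[
\frac{S_2^2}{4(S_2+S_3)}\le\ZZ^\star(2)\le\mmse(X|Y)\le S_2 .
\]
In particular, if $X$ is not constant and $P_{Y|X=x}=\mathcal N(x,\eta I_d)$, then
\[
\liminf_{\eta\to0}\frac{\ZZ^\star(2)}{\mmse(X|Y)}\ge\frac14 .
\]
\end{proposition}
\begin{IEEEproof}
Let $f_x=p_X(x)f(\cdot|x)$. The MMSE is the sum over unordered pairs of $\|x-x'\|^2\int f_xf_{x'}/(\sum_vf_v)\dd\nu$. The integrand is at most $\min\{f_x,f_{x'}\}$, which gives the upper bound.

In~\eqref{eq:C}, put equal weights on all chains $\{0,u\}$ such that $u$ is a difference of support points and $(u)_i\ge t$. Then $\mathsf C(t,i,2)\ge a_i(t)^2/(a_i(t)+b_i(t))$, where $a_i(t)$ is the sum of the values of $\mathsf h$, and $b_i(t)$ is the sum of $\gamma$ over ordered pairs of distinct chains.

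By~\eqref{eq:binary}, a pair contributes $\omega(x,x')\ind\{|x_i-x_i'|\ge t\}$ to $a_i(t)$. A triple whose $i$th entries are $\xi_1\le\xi_2\le\xi_3$ contributes
\[
2\,\omega(x,x',x'')\big(\ind\{\xi_2-\xi_1\ge t\}+\ind\{\xi_3-\xi_2\ge t\}\big)
\]
to $b_i(t)$. Since $(\xi_2-\xi_1)^2+(\xi_3-\xi_2)^2\le(\xi_3-\xi_1)^2$, we obtain
\[
\sum_i\int_0^\infty\frac t2\,a_i(t)\dd t=\frac{S_2}4,\qquad\sum_i\int_0^\infty\frac t2\,b_i(t)\dd t\le\frac{S_3}4 .
\]
The Cauchy-Schwarz inequality in $(i,t)$ now gives the lower bound.

In the Gaussian case, let $\delta$ be the minimum distance of the support. Then $S_2\ge2\delta^2Q(\delta/(2\sqrt\eta))\min_xp_X(x)=e^{-(1+o(1))\delta^2/(8\eta)}$, while $S_3=O(e^{-\delta^2/(6\eta)})$ by~\eqref{eq:gauss}. Hence $S_3/S_2\to0$.
\end{IEEEproof}

\noindent{\bf Example.} The ZZB has no such guarantee. Let $X$ be uniform on the standard basis of $\RR^d$, $d\ge2$, in the same Gaussian channel, and put $q=2Q(1/\sqrt{2\eta})$. For $u\ne0$, $\ov(0,u)$ equals $q/d$ if $u$ is a difference of two basis vectors, and zero otherwise. So $\ZV(2)=q/4$, whereas $S_2=(d-1)q$. As $\eta\to0$, the ratio $\ZZ^\star(2)/\sup_\M\ZV(\M)$ is at least $6(d-1)/\pi^2-o(1)$.

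\section{Conclusion}

The $\M$-ary ZZB extracts little more from its tests than the binary one does. The same kind of error probabilities also bound how much the error events overlap, and using this information gives a bound that is never worse and can be better by an arbitrary factor. With randomized hypotheses, second-moment bounds reach the MMSE itself. The best rate of this convergence, and the cases of equality in the vector valley-filled ZZB, are not settled here.

\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $L_u$ be the density, with respect to $P_0$, of the absolutely continuous part of $P_u$, with $L_0=1$. Let $V$ be uniform on $(0,1)$ and independent of $(X,Y)$. Define the random set of competing shifts
\[
\Ac=\{u\in\RR^d:V<L_u(X,Y)\}.
\]
For a finite $\Uc$ and a nonempty $\Sc\subseteq\Uc$, let $\pi_\Sc$ be the measure with density $(\min_{v\in\Sc}p_v-\max_{v\in\Uc\setminus\Sc}p_v)_+$. Lemma~\ref{lem:couple} in Appendix~\ref{app:lemmas} relates $\Ac$ to these measures.

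Fix $i$, $t$ and $g$, and let $\epsilon=X_i-g_i(Y)$. Order the reals by writing $a\prec b$ if $|a|<|b|$, or if $|a|=|b|$ and $a<b$. For a $(t,i,\M)$-chain $\Uc$ of size $m$, define
\begin{align}
\phi_\Uc&=\frac1{m-1}\sum_{k=0}^{m-1}\ind\{\exists j:\ u_j-u_k\in\Ac,\ \epsilon+(u_j-u_k)_i\prec\epsilon\},\label{eq:phi}\\
\phi_\Uc^\pm&=\frac1{m-1}\sum_{k=0}^{m-1}\ind\{\Ac\cap\Uc_k^\pm\ne\varnothing\}.\notag
\end{align}
Since $\Uc_0^-$ and $\Uc_{m-1}^+$ are empty, $0\le\phi_\Uc^\pm\le1$.

\emph{First moments.} Put $\epsilon_k(x,y)=x_i+(u_k)_i-g_i(y)$, so that $\epsilon_j(X-u_k,Y)=\epsilon+(u_j-u_k)_i$. By~\eqref{eq:transfer} with $u=u_k$, the $k$th indicator in~\eqref{eq:phi} has mean
\[
\sum_{\Sc\ni u_k}\pi_\Sc\big(\epsilon_j\prec\epsilon_k\text{ for some }u_j\in\Sc\big).
\]
At each $(x,y)$, this event holds for exactly $|\Sc|-1$ elements $u_k$ of $\Sc$, namely all but the $\prec$-least. The same count applies to $\phi_\Uc^-$ and $\phi_\Uc^+$, which omit the first and the last element of $\Sc$, respectively. Thus~\eqref{eq:counts} gives
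\begin{equation}\label{eq:mean}
\EE[\phi_\Uc]=\EE[\phi_\Uc^-]=\EE[\phi_\Uc^+]=\mathsf h(\Uc).
\end{equation}

\emph{Second moments.} If $\epsilon+\delta\prec\epsilon$ and $|\delta|\ge t$, then $\delta(2\epsilon+\delta)\le0$. So $\delta$ and $\epsilon$ have opposite signs, and $|\epsilon|\ge t/2$. Therefore
\begin{equation}\label{eq:support}
0\le\phi_\Uc\le\ind\{\epsilon\ge t/2\}\,\phi_\Uc^-+\ind\{\epsilon\le-t/2\}\,\phi_\Uc^+\le1 .
\end{equation}
By~\eqref{eq:counts}, $\Ac$ meets both $\Jc$ and $\Jc'$ with probability $r(\Jc)+r(\Jc')-r(\Jc\cup\Jc')$. Hence
\begin{equation}\label{eq:gamma}
\gamma(\Uc,\tilde\Uc)=\EE\big[\phi_\Uc^-\phi_{\tilde\Uc}^-+\phi_\Uc^+\phi_{\tilde\Uc}^+\big].
\end{equation}
From~\eqref{eq:mean}--\eqref{eq:gamma} we get
\begin{equation}\label{eq:second}
\EE[\phi_\Uc\phi_{\tilde\Uc}]\le\kappa(\Uc,\tilde\Uc),\qquad\gamma(\Uc,\tilde\Uc)\le2\kappa(\Uc,\tilde\Uc).
\end{equation}

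\emph{The tail bound.} The variable $\Phi=\sum_ac_a\phi_{\Uc_a}$ vanishes when $|\epsilon|<t/2$, so $(\EE\Phi)^2\le\Pr(|\epsilon|\ge t/2)\,\EE[\Phi^2]$. With~\eqref{eq:mean} and~\eqref{eq:second}, this is the first inequality in~\eqref{eq:tail}. It also shows that the numerator in~\eqref{eq:C} vanishes whenever the denominator does. For a single chain, the ratio in~\eqref{eq:C} is at least $\mathsf h(\Uc)$. Every set admissible for $\mathsf H(s,i,\M)$ with $s\ge t$ is a $(t,i,\M)$-chain, which proves the second inequality. Since $\mathsf C$ is nonincreasing in $t$, it is measurable, and
\[
\EE[\epsilon^2]=\int_0^\infty\frac t2\Pr(|\epsilon|\ge t/2)\dd t\ge\int_0^\infty\frac t2\,\mathsf C(t,i,\M)\dd t .
\]

\emph{The single-point bound.} We may assume $\EE[\epsilon^2]<\infty$. Apply~\eqref{eq:transfer} with $u=u_k$ and $F=\epsilon_k$, and sum over $k$. All terms cancel except those of the first and last elements of each $\Sc$:
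\[
(m-1)\,\EE[\epsilon(\phi_\Uc^--\phi_\Uc^+)]=\sum_\Sc\int\big(\epsilon_{{\rm last}(\Sc)}-\epsilon_{{\rm first}(\Sc)}\big)\dd\pi_\Sc\ge t\sum_\Sc(|\Sc|-1)\|\pi_\Sc\|=t\,\err(\Uc).
\]
So $\Psi=\sum_ac_a(\phi_{\Uc_a}^--\phi_{\Uc_a}^+)$ satisfies $\EE[\epsilon\Psi]\ge t\sum_ac_a\mathsf h(\Uc_a)$. Dropping the nonpositive cross terms and using~\eqref{eq:gamma} and~\eqref{eq:second}, we get $\EE[\Psi^2]\le2\sum_{a,b}c_ac_b\kappa(\Uc_a,\Uc_b)$. The Cauchy-Schwarz inequality gives $\EE[\epsilon^2]\ge t^2\mathsf C(t,i,\M)/2$.

Summing over $i$ proves the first inequality in~\eqref{eq:main}. The second follows from~\eqref{eq:tail}.

\section{Proof of Theorem~\ref{thm:closed}}\label{app:closed}

We need a version of $L_t(x,y)$ that is jointly measurable in $(t,x,y)$. Take refining finite partitions that generate the Borel sets of $\RR\times\Yc$, and let $L_t(x,y)$ be the upper limit of $P_t(E)/P_0(E)$ along the cells $E$ containing $(x,y)$. By martingale convergence, this is a version of the required density.

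Let $\Bc_\pm=\{t>0:\pm t\in\Ac\}$ and $D_\pm=|\Bc_\pm|$. By~\eqref{eq:counts}, Tonelli's theorem and the translation invariance of $\ov$,
\begin{gather*}
\EE[D_+^2]=2\iint_{0<s<t}\ov(0,s,t)\dd s\dd t=4\mathsf T,\qquad
\EE[D_-^2]=2\iint_{0<s<t}\ov(0,t-s,t)\dd s\dd t=4\mathsf T,\\
\EE[D_-D_+]=\iint_{s,t>0}\ov(0,s,s+t)\dd s\dd t=2\mathsf T .
\end{gather*}
These are finite because $\mathsf T\le\mathsf Z\le\mmse(X|Y)$. Thus $\Psi=D_--D_+$ has $\EE[\Psi^2]=4\mathsf T$.

Let $\epsilon=X-g(Y)$ be square integrable. Use~\eqref{eq:transfer} with $\Sc=\Uc=\{0,t\}$ and $F(x,y)=x-g(y)$, once for $u=0$ and once for $u=t$. This gives $\EE[\epsilon\ind\{t\in\Ac\}]=\EE[(\epsilon-t)\ind\{-t\in\Ac\}]$, that is,
\[
\EE\big[\epsilon\,(\ind\{-t\in\Ac\}-\ind\{t\in\Ac\})\big]=t\,\ov(0,t).
\]
Since $\EE[|\epsilon|D_\pm]<\infty$, we may integrate over $t>0$ to get $\EE[\epsilon\Psi]=2\mathsf Z$. The Cauchy-Schwarz inequality yields $\mathsf Z^2\le\mathsf T\,\EE[\epsilon^2]$. This proves $\mathsf T>0$ and the first inequality.

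Next, the identity $\mathsf h(\Uc)=\EE[\phi_\Uc^+]$ for $\Uc=\{0,t,\dots,(\M-1)t\}$ implies
\begin{equation}\label{eq:sandwich}
\ov(0,t)\le\mathsf H(t,1,\M)\le\Pr(kt\in\Ac\text{ for some integer }k\ge1).
\end{equation}
Also $\EE\int_{\Bc_+}t\dd t=2\mathsf Z<\infty$. Lemma~\ref{lem:dilate} therefore applies to $\Bc_+$ almost surely, and
\[
\ZZ(\M)\le\frac12\,\EE\int_{\bigcup_k\Bc_+/k}t\dd t\le\EE\int_{\Bc_+}t\dd t-\frac{\EE[D_+^2]}4=2\mathsf Z-\mathsf T=\frac{\mathsf Z^2-(\mathsf Z-\mathsf T)^2}{\mathsf T}.
\]
This is the second inequality.

\section{Proof of Theorem~\ref{thm:limit}}\label{app:limit}

Let $\ell=\frac12\ln n$, and note that $\|\lambda_n\|=(1-e^{-\ell})/\ell\le1$. Let $V$ be uniform on $(0,1)$ and $\ln W$ uniform on $[0,\ell]$, independent of each other and of $(X,Y)$. Consider the side information $\Theta=VWf(Y|X)$.

The pair $(X,W)$ has distribution $w\,\lambda_n(\mathrm dx,\mathrm dw)$. Hence $(X,W,Y,\Theta)$ has distribution
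\[
\ind\{0<\theta<wf(y|x)\}\,\lambda_n(\mathrm dx,\mathrm dw)\,\nu(\mathrm dy)\dd\theta .
\]
Let $E(y,\theta)=\{(x,w):wf(y|x)>\theta\}$ and $\Lambda=\lambda_n(E)\le1$. Then $(Y,\Theta)$ has density $\Lambda$. Given $(Y,\Theta)$, the pair $(X,W)$ follows the normalized restriction of $\lambda_n$ to $E$. The trace of the conditional covariance of $X$ is thus
\[
v=\frac1{2\Lambda^2}\iint_{E\times E}\|x_0-x_1\|^2\dd\lambda_n^{\otimes2}.
\]
Since $\min_jw_jf(y|x_j)=\int_0^\infty\ind\{z_0,\dots,z_k\in E(y,\theta)\}\dd\theta$, Tonelli's theorem gives $m_k=\EE[v\Lambda^k]$. With $q(\Lambda)=\sum_{k=1}^nc_k\Lambda^k$, it follows that
\begin{equation}\label{eq:Bn}
\mathsf B_n=\EE[v]-\inf_c\EE\big[v\,(1-q(\Lambda))^2\big]\le\EE[v]=\mmse(X|Y,\Theta)\le\mmse(X|Y).
\end{equation}
It remains to show that both gaps in~\eqref{eq:Bn} vanish as $n\to\infty$.

For the first gap, choose $1-q(\Lambda)=(1-\Lambda)^n$. We have $\Theta\le\sqrt n\,f(Y|X)$ and $\Lambda(1-\Lambda)^{2n}\le1/(2n)$. Splitting according to whether $\Theta>K\sqrt n$ gives, for every $K>0$,
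\[
\EE[(1-\Lambda)^{2n}]\le\Pr\big(f(Y|X)>K\big)+\frac K{2\sqrt n}.
\]
So this expectation tends to zero. As $v\le\EE[\|X\|^2|Y,\Theta]$, for every $b>0$ we have
\[
\EE[v(1-\Lambda)^{2n}]\le b^2\,\EE[(1-\Lambda)^{2n}]+\EE\big[\|X\|^2\ind\{\|X\|>b\}\big].
\]
Letting $n\to\infty$ and then $b\to\infty$ closes the first gap.

For the second gap, let $\Theta'=VW$, which is independent of $(X,Y)$. Given $(X,Y,V)$, the variables $\ln\Theta$ and $\ln\Theta'$ are uniform on intervals of length $\ell$ that differ by the shift $\ln f(Y|X)$. This shift is finite almost surely. The total variation distance between $(X,Y,\Theta)$ and $(X,Y,\Theta')$ is therefore at most
\[
\delta_n=\EE\min\{1,|\ln f(Y|X)|/\ell\}\to0 .
\]
Let $X_b=X\ind\{\|X\|\le b\}$. The optimal estimator of $X_b$ from $(Y,\Theta)$ can be taken to have norm at most $b$ everywhere. Applying it to $(Y,\Theta')$ shows that
\[
\mmse(X_b|Y)\le\mmse(X_b|Y,\Theta)+4b^2\delta_n .
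\]
For any observation, replacing $X$ by $X_b$ changes the square root of the MMSE by at most $(\EE\|X-X_b\|^2)^{1/2}$. Letting $n\to\infty$ and then $b\to\infty$ closes the second gap.

\section{Proof of Proposition~\ref{prop:eq}}\label{app:eq}

Let $g(Y)$ be the posterior mean and $\epsilon=X-g(Y)$. Write $G(t)=\Pr(|\epsilon|\ge t/2)$ and $H(t)=\mathsf H(t,1,\M)$. By~\eqref{eq:tail}, $\Vc_t\{H(t)\}\le G(t)$.

\emph{Sufficiency.} Let $\rho_Y$ be the conditional density of $\epsilon$ away from zero. Symmetry and unimodality give
\[
\ov(0,t)\ge\EE\int\min\{\rho_Y(x),\rho_Y(x+t)\}\dd x=G(t).
\]
So $\ZZ(2)$ is tight, and by~\eqref{eq:sandwich} so is $\ZV(\M)$.

\emph{Necessity.} Suppose that $\ZV(\M)=\mmse(X|Y)$. Then $\Vc_t\{H(t)\}=G(t)$ for almost every $t>0$. Call $s>0$ \emph{exact} if $H(s)=G(s)$.

\emph{Step 1: if $G(t)>0$, there is an exact $s\ge t$ with $G(s)=G(t)$.} The integral $\int\max_kp_{kt}$ is the supremum of $\sum_k\EE[\chi_k(X-kt,Y)]$ over measurable maps $\chi$ into the probability simplex. Continuous maps suffice: approximate $\chi$ in $L^1(\sum_kP_{kt})$ by continuous maps and project onto the simplex. The integral is thus a supremum of continuous functions of $t$, so $H$ is upper semicontinuous.

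It follows that the nonincreasing function $\Vc_t\{H(t)\}$ is left-continuous. So is $G$, and the two therefore agree for all $t>0$. If $G(t)>0$, the supremum of $H$ on $[t,\infty)$ is attained, because $H\le G$ tends to zero at infinity. A maximizer $s$ satisfies $G(t)=H(s)\le G(s)\le G(t)$.

\emph{Step 2: consequences of exactness.} Let $s$ be exact and take $\Uc=\{0,s,\dots,(\M-1)s\}$. By the tie rule in $\prec$, $\phi_\Uc=0$ when $\epsilon=-s/2$. Since $\EE[\phi_\Uc]=G(s)$, \eqref{eq:support} forces $\Pr(\epsilon=-s/2)=0$, and $\phi_\Uc=1$ almost surely on $\{\epsilon>s/2\}$.

On that event the term $k=0$ of~\eqref{eq:phi} vanishes, so all other terms equal one. The term $k=1$ then says that $-s\in\Ac$. For a measurable $E\subseteq(s/2,\infty)\times\Yc$, \eqref{eq:transfer} for the set $\{0,s\}$ now gives
\begin{equation}\label{eq:dom}
\Pr((\epsilon,Y)\in E)=\Pr((\epsilon,Y)\in E,\,-s\in\Ac)=\Pr((\epsilon+s,Y)\in E,\,s\in\Ac)\le\Pr((\epsilon+s,Y)\in E).
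\end{equation}
Replacing $X$ by $-X$ leaves $G$ and $H$ unchanged. Hence $\Pr(|\epsilon|=s/2)=0$, and~\eqref{eq:dom} also holds for $-\epsilon$.

\emph{Step 3: every $s>0$ is exact.} Suppose that $G$ equals a positive constant on an interval of positive length. By left-continuity there is a largest $b$ at which $G$ takes this value, and $b$ is exact by Step~1. For small $\delta>0$, Step~2 gives
\[
\Pr(b/2\le|\epsilon|<b/2+\delta)\le\Pr(b/2-\delta<|\epsilon|<b/2)=0 .
\]
Thus $G(b+2\delta)=G(b)$, a contradiction. So $G$ is strictly decreasing where it is positive, and Step~1 shows that all such points are exact. Points where $G=0$ are trivially exact.

\emph{Step 4: the shape of the posterior.} Apply~\eqref{eq:dom} with rational $s$ and with products of rational intervals and measurable subsets of $\Yc$. For almost every $y$, the conditional distribution $\mu$ of $\epsilon$ then satisfies $\mu(I)\le\mu(I-s)$ for all rational $s>0$ and all Borel $I\subseteq(s/2,\infty)$. Its reflection does too.

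Take $I=(x+s,x+2s]$ with $x>0$, and extend to all $s>0$ by right-continuity. This shows that the distribution function of $\mu$ is midpoint concave on $(0,\infty)$. Being monotone, it is concave there. Arguing likewise on $(-\infty,0)$, we find that $\mu$ has a density $\rho$ away from zero that is nonincreasing in $|x|$ on each half-line.

Finally, $\rho(x)\le\rho(x-s)$ for almost every $x\in(s/2,s)$. Let $x_0>0$ be such that $\rho$ is continuous at $\pm x_0$. Letting $s\to2x_0$ and $x\to x_0$ gives $\rho(x_0)\le\rho(-x_0)$, and reflection gives the reverse inequality. Hence $\mu$ is symmetric unimodal.

\section{Ancillary Lemmas}\label{app:lemmas}

\begin{lemma}\label{lem:couple}
Let $\Ac$ and $\pi_\Sc$ be as in Appendix~\ref{app:main}. For $u\in\Sc\subseteq\Uc$ and $F$ nonnegative or $\pi_\Sc$-integrable,
\begin{equation}\label{eq:transfer}
\EE\big[F(X-u,Y)\,\ind\{\Uc\cap(u+\Ac)=\Sc\}\big]=\int F\dd\pi_\Sc .
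\end{equation}
Moreover, for every finite $\Jc$ with $0\notin\Jc$,
\begin{equation}\label{eq:counts}
\sum_\Sc(|\Sc|-1)\|\pi_\Sc\|=\err(\Uc),\qquad\Pr(\Jc\subseteq\Ac)=\ov(\Jc\cup\{0\}),\qquad\Pr(\Ac\cap\Jc\ne\varnothing)=r(\Jc).
\end{equation}
\end{lemma}
\begin{IEEEproof}
The map $(x,y)\mapsto(x-u,y)$ sends $P_0$ to $P_u$ and $P_{v-u}$ to $P_v$. Hence $L_{v-u}(X,Y)=(p_v/p_u)(X-u,Y)$ almost surely. With all densities evaluated at $(X-u,Y)$, the event in~\eqref{eq:transfer} is
\[
\max_{v\in\Uc\setminus\Sc}p_v\le Vp_u<\min_{v\in\Sc}p_v .
\]
Since $\min_{v\in\Sc}p_v\le p_u$, its probability given $(X,Y)$ is the density of $\pi_\Sc$ divided by $p_u$. Integrating against $P_u$ proves~\eqref{eq:transfer}.

The density of $\pi_\Sc$ is the length of the set of levels $\theta>0$ for which $\{v:p_v>\theta\}=\Sc$. These lengths sum to $\max_vp_v$, and their sum with weights $|\Sc|$ is $\sum_vp_v$. This gives the first identity in~\eqref{eq:counts}. For the others, take $\Uc=\Jc\cup\{0\}$, $u=0$ and $F=1$. The choice $\Sc=\Uc$ gives the second identity. The choice $\Sc=\{0\}$ gives
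\[
\Pr(\Ac\cap\Jc=\varnothing)=\int\Big(\max_{v\in\Uc}p_v-\max_{v\in\Jc}p_v\Big)=1-r(\Jc),
\]
which is the third.
\end{IEEEproof}

\begin{lemma}\label{lem:dilate}
Let $\Bc\subseteq(0,\infty)$ be measurable with $\int_\Bc t\dd t<\infty$, and let $\hat\Bc=\bigcup_{k\ge1}\Bc/k$. Then
\[
\int_{\hat\Bc}t\dd t\le2\int_\Bc t\dd t-\frac{|\Bc|^2}2 .
\]
\end{lemma}
\begin{IEEEproof}
The measure $|\Bc|$ is finite, and the claim is trivial if it is zero. By scaling, assume $|\Bc|=1$. The claim then reads
\[
\int_{\hat\Bc\setminus\Bc}t\dd t\le\int_\Bc t\dd t-\frac12=\int_\Bc(t-1)_+\dd t+\int_{(0,1)\setminus\Bc}(1-t)\dd t .
\]
Let $w(t)=\min\{t,(2t-1)_+\}$, so that $t\le w(t)+(1-t)_+$. It suffices to prove $\int_{\hat\Bc\setminus\Bc}w(t)\dd t\le\int_\Bc(z-1)_+\dd z$. By the union bound,
\[
\int_{\hat\Bc\setminus\Bc}w(t)\dd t\le\int_\Bc\bar w(z)\dd z,\qquad\bar w(z)=\sum_{k\ge2}\frac{w(z/k)}k .
\]
For $z\ge3$, we have $\bar w(z)\le(\pi^2/6-1)z\le2z/3\le z-1$. For $z\le3$, we use $\bar w(z)\le\sum_{k\ge2}(2z/k-1)_+/k$. This majorant is convex, vanishes on $(0,1]$, and equals $1+\frac13+\frac18+\frac1{25}<2$ at $z=3$. So it is at most $(z-1)_+$ on $(0,3]$. Thus $\bar w(z)\le(z-1)_+$ for all $z>0$, as required.
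\end{IEEEproof}

\end{document}
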